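\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\Hn}{\mathcal{H}_n}

\begin{document}

\title{A Short Proof of Asymptotic Optimality for Generalized Linear
Model Averaging with Fragmentary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yuan, Wu and Fang (2022) average generalized linear models fitted to
fragmentary data and prove that their weights are asymptotically optimal
in Kullback--Leibler loss. We give a short, self-contained proof of this
theorem. Every averaged fit belongs to the complete-case model, which
gives an exact lower bound on the loss. The weight criterion differs
from the loss by an affine function of the weights, so it remains only
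to bound one scalar per candidate model. The proof needs no Taylor
expansion, no uniform approximation of the loss and no auxiliary
optimality lemma. Two of the original assumptions turn out to be
unnecessary.
\end{abstract}

\noindent\textbf{Keywords:} Asymptotic optimality; complete cases;
fragmentary data; Kullback--Leibler loss; model averaging.

\section{Introduction}\label{sec1}

When covariates come from several sources, most subjects may lack at
least one of them. In the Alzheimer's disease data analyzed by Yuan et
al.\ (2022), for example, all four sources are recorded for only 409 of
1170 subjects. With such fragmentary data, a model that uses more
covariates has to be fitted to fewer subjects. Model averaging deals
with this conflict by fitting one model for each pattern of availability
and combining the fits.

The usual justification of a frequentist averaging method is asymptotic
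optimality: the loss at the selected weights, divided by the smallest
loss over all weights, tends to one. Results of this kind are due to
Hansen (2007) and Wan et al.\ (2010) for least squares, and to Zhang et
al.\ (2016) for generalized linear models under the Kullback--Leibler
(KL) loss. For incomplete covariates, Fang et al.\ (2019) treat linear
models, Liu and Zheng (2020) treat generalized linear models with zero
imputation, and Yuan et al.\ (2022) treat generalized linear models with
weights chosen on the complete cases.

The last two papers share one proof. It introduces a limiting loss and
shows that both the actual loss and the weight criterion are uniformly
close to it, using a Taylor expansion and a uniform gradient bound. It
then appeals to the proof of Theorem 1$'$ of Wan et al.\ (2010). The
general treatments known to us also pass through a uniform approximation
of the loss or risk. See Gao et al.\ (2019) for a lemma of this type,
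and Yu et al.\ (2024) for cross-validation with general losses.

In this paper we prove Theorem 3.1 of Yuan et al.\ (2022) without any
such approximation. The main observation is that the complete-case model
contains every averaged fit and is fitted to the very subjects on whom
the loss is measured. The smallest limiting loss is therefore a lower
bound for the actual loss, for every sample and every weight vector. To
our knowledge this bound has not been used to prove the theorem. A
related phenomenon was found by Fang et al.\ (2023): in nested least
squares averaging with all models under-fitted, the weight concentrates
on the largest model. Our other ingredient is the standard comparison
argument of convex aggregation, in which a noise term that is linear in
the weights is bounded at the vertices of the simplex. We take this idea
from Juditsky and Nemirovski (2000) and from Rigollet (2012, Section
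3.3), who studies exponential families with nonrandom candidates. No
result of these papers is assumed.

Section \ref{sec2} recalls the method. Section \ref{sec3} states the
theorem and discusses its conditions, and Section \ref{sec4} closes with
some remarks. The proof is in the Appendix.

\section{The Model Averaging Method}\label{sec2}

We work in the setting of Yuan et al.\ (2022). The responses
$y_1,\dots,y_n$ are independent, and $y_i$ has density
\[
f(y\mid\theta_{0i},\phi)
=\exp\left\{\frac{y\theta_{0i}-b(\theta_{0i})}{\phi}+c(y,\phi)\right\},
\]
where $b$, $c$ and $\phi>0$ are known. The canonical parameter
$\theta_{0i}$ is an unknown, possibly nonlinear, function of $p$
covariates. The covariates and their availability are treated as
nonrandom.

Let $\Delta_1,\dots,\Delta_K\subseteq\{1,\dots,p\}$ be the patterns of
available covariates, with $\Delta_1=\{1,\dots,p\}$, and let
$p_k=|\Delta_k|$. As in the original paper, $p$ and $K$ are fixed. Write
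$S_k$ for the set of subjects who have every covariate in $\Delta_k$.
Thus $S_1$ consists of the complete cases, and we put $n_1=|S_1|$. The
candidate $M_k$ is the generalized linear model for the subjects in
$S_k$ whose canonical parameter is linear in the covariates in
$\Delta_k$. Its maximum likelihood estimator is
$\hat\beta_{(k)}\in\mathbb{R}^{p_k}$. Let $\Pi_k$ be the $p_k\times p$
matrix that selects the coordinates in $\Delta_k$, so that $\Pi_1$ is
the identity. The averaged estimator is
\[
\hat\beta(w)=\sum_{k=1}^K w_k\Pi_k^T\hat\beta_{(k)},\qquad
w\in\Hn=\Big\{w\in[0,1]^K:\sum_{k=1}^K w_k=1\Big\}.
\]

Both the loss and the weight criterion use the complete cases only. Let
$\X$ be their $n_1\times p$ design matrix, with rows $x_i^T$. Let $y$,
$\mu=E(y)$ and $\theta_0$ be their vectors of responses, means and
canonical parameters, and put $\epsilon=y-\mu$. Write
$B(\beta)=\sum_{i\in S_1}b(x_i^T\beta)$ and
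$B_0=\sum_{i\in S_1}b(\theta_{0i})$. Twice the KL divergence on $S_1$
between the true model and the model with coefficient $\beta$ is
\begin{equation}\label{L}
L(\beta)=2\phi^{-1}\big\{B(\beta)-\mu^T\X\beta\big\}
-2\phi^{-1}\big(B_0-\mu^T\theta_0\big)\ \ge 0,
\end{equation}
and the KL loss of the averaged estimator is
$\KL(w)=L\{\hat\beta(w)\}$. (If the natural parameter space is an
interval other than $\mathbb{R}$, set $b=+\infty$ outside it. The
averaged fits stay in the interval, because it is convex and
$S_1\subseteq S_k$.) For a tuning parameter $\lambda_n$, the weights are
$\hat w\in\argmin_{w\in\Hn}\mathcal{G}(w)$, where
\begin{equation}\label{G}
\mathcal{G}(w)=2\phi^{-1}\big[B\{\hat\beta(w)\}-y^T\X\hat\beta(w)\big]
+\lambda_n\sum_{k=1}^K w_kp_k .
\end{equation}

\section{Asymptotic Optimality}\label{sec3}

Denote by $\beta^*_{(k)}$ the minimizer of the KL divergence between the
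true model and $M_k$. For $k=1$ this divergence is $L/2$. Put
\[
\beta^*(w)=\sum_{k=1}^K w_k\Pi_k^T\beta^*_{(k)},\qquad
\KL^*(w)=L\{\beta^*(w)\},\qquad
\xi_n=\inf_{w\in\Hn}\KL^*(w),
\]
and $\bar\sigma^2=\max_{i\in S_1}\mathrm{Var}(\epsilon_i)$. Yuan et al.\
(2022) assume the rate
\begin{equation}\label{rate}
\hat\beta_{(k)}-\beta^*_{(k)}=O_p(n_1^{-1/2}),\qquad k=1,\dots,K,
\end{equation}
which they motivate by White (1982), together with the following
conditions. We have divided their (C1) into two parts.

\medskip
\textbf{(C1a)}: $\|\X^T\epsilon\|=O_p(n_1^{1/2})$.

\textbf{(C1b)}: $\|\X^T\mu\|=O(n_1)$, and
$\|\nabla B(\tilde\beta)\|=O_p(n_1)$ uniformly over $w\in\Hn$ and
$\tilde\beta$ between $\hat\beta(w)$ and $\beta^*(w)$.

\textbf{(C2)}: $\bar\sigma^2\|\X\Pi_k^T\beta^*_{(k)}\|^2=O(n_1)$ for
$k=1,\dots,K$.

\textbf{(C3)}: $n_1\xi_n^{-2}=o(1)$.

\medskip
The next statement is their Theorem 3.1 with (C1b) removed.

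\begin{Theorem}\label{th-1}
Suppose that (\ref{rate}), (C1a), (C2) and (C3) hold and that
$\lambda_n=O(n_1^{1/2})$. Then
\[
\frac{\KL(\hat w)}{\inf_{w\in\Hn}\KL(w)}
=1+O_p\big(n_1^{1/2}/\xi_n\big)\rightarrow_p 1 .
\]
\end{Theorem}

The two assumptions in (C1b) serve in the original proof to compare
$\KL(w)$ with $\KL^*(w)$, and our proof never makes this comparison. The
choices $\lambda_n=2$ and $\lambda_n=\log n_1$ are both covered. The two
remarks below are not needed for the proof.

\medskip
\noindent\textbf{Remark 1:} Since $\beta^*_{(1)}$ minimizes $L$ and
equals $\beta^*(e_1)$, where $e_1=(1,0,\dots,0)^T$, we have
$\xi_n=\min_\beta L(\beta)$. Hence (C3) concerns only the
misspecification of the complete-case model. Moreover, $\hat\beta_{(1)}$
maximizes the likelihood on $S_1$, that is, it minimizes
$L(\beta)-2\phi^{-1}\epsilon^T\X\beta$. Comparing it with
$\beta^*_{(1)}$ and using (\ref{rate}) and (C1a), we get
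\[
\xi_n\le\inf_{w\in\Hn}\KL(w)\le\KL(e_1)
\le\xi_n+2\phi^{-1}\epsilon^T\X\big(\hat\beta_{(1)}-\beta^*_{(1)}\big)
=\xi_n+O_p(1).
\]
So the complete-case estimator is itself asymptotically optimal whenever
$\xi_n\to\infty$. The advantage of averaging seen in the simulations of
Yuan et al.\ (2022) is thus a finer effect than Theorem \ref{th-1} can
detect.

\medskip
\noindent\textbf{Remark 2:} The minimizing property of $\beta^*_{(1)}$
is used only for the lower bound (\ref{floor}). One may prefer to take
the $\beta^*_{(k)}$ to be other nonrandom vectors satisfying
(\ref{rate}), such as population limits. The conclusion then holds under
the original conditions, including (C1b). Indeed, the mean value theorem
gives, as in the original proof,
\[
\KL(w)-\KL^*(w)
=2\phi^{-1}\{\nabla B(\tilde\beta)-\X^T\mu\}^T\{\hat\beta(w)-\beta^*(w)\}
=O_p(n_1^{1/2})
\]
uniformly in $w$. By (C3), $\inf_w\KL(w)\ge\xi_n\{1-o_p(1)\}$, and this
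can replace (\ref{floor}).

\section{Concluding Remarks}\label{sec4}

The optimality theorem of Yuan et al.\ (2022) follows from the
deterministic inequality (\ref{ratio}) and a variance bound for each of
the $K$ candidates. The nonlinear function $B$ cancels between the
criterion and the loss, so it never has to be estimated.

Two questions lie outside the theorem. First, (\ref{ratio}) holds for
any $p$ and $K$, but letting them grow would require control of the
largest of the $K$ scalars that appear in it. Second, (C3) excludes a
correctly specified complete-case model, for which $\xi_n=0$. The
results of Xu and Zhang (2024) for nested least squares show that
optimality in loss can fail when a true model is among the candidates.

\section*{References}
\begin{description}

\item Fang, F., Lan, W., Tong, J. and Shao, J. (2019). Model averaging
for prediction with fragmentary data. {\it Journal of Business \&
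Economic Statistics} {\bf 37}, 517--527.

\item Fang, F., Yuan, C. and Tian, W. (2023). An asymptotic theory for
least squares model averaging with nested models. {\it Econometric
Theory} {\bf 39}, 412--441.

\item Gao, Y., Zhang, X., Wang, S., Chong, T. T. L. and Zou, G. (2019).
Frequentist model averaging for threshold models. {\it Annals of the
Institute of Statistical Mathematics} {\bf 71}, 275--306.

\item Hansen, B. E. (2007). Least squares model averaging.
{\it Econometrica} {\bf 75}, 1175--1189.

\item Juditsky, A. and Nemirovski, A. (2000). Functional aggregation for
nonparametric regression. {\it The Annals of Statistics} {\bf 28},
681--712.

\item Liu, Q. and Zheng, M. (2020). Model averaging for generalized
linear model with covariates that are missing completely at random.
{\it The Journal of Quantitative Economics} {\bf 11}, 25--40.
arXiv:1710.09170.

\item Rigollet, P. (2012). Kullback--Leibler aggregation and
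misspecified generalized linear models. {\it The Annals of Statistics}
{\bf 40}, 639--665.

\item Wan, A. T. K., Zhang, X. and Zou, G. (2010). Least squares model
averaging by Mallows criterion. {\it Journal of Econometrics} {\bf 156},
277--283.

\item White, H. (1982). Maximum likelihood estimation of misspecified
models. {\it Econometrica} {\bf 50}, 1--25.

\item Xu, W. and Zhang, X. (2024). On asymptotic optimality of least
squares model averaging when true model is included. arXiv:2411.09258.

\item Yu, D., Zhang, X. and Liang, H. (2024). Unified optimal model
averaging with a general loss function based on cross-validation.
arXiv:2412.09804.

\item Yuan, C., Wu, Y. and Fang, F. (2022). Model averaging for
generalized linear models in fragmentary data prediction.
arXiv:2202.01947.

\item Zhang, X., Yu, D., Zou, G. and Liang, H. (2016). Optimal model
averaging estimation for generalized linear models and generalized
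linear mixed-effects models. {\it Journal of the American Statistical
Association} {\bf 111}, 1775--1790.

\end{description}

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Proof of Theorem \ref{th-1}}

\begin{proof}
The model $M_1$ uses all $p$ covariates and exactly the subjects in
$S_1$, so $\beta^*_{(1)}$ minimizes $L$ by definition. Hence, for every
$w\in\Hn$,
\begin{equation}\label{floor}
\KL(w)=L\{\hat\beta(w)\}\ \ge\ L(\beta^*_{(1)})
=\KL^*(1,0,\dots,0)\ \ge\ \xi_n ,
\end{equation}
and $\xi_n>0$ for large $n$ by (C3).

By (\ref{L}) and (\ref{G}),
\[
\mathcal{G}(w)=\KL(w)+\sum_{k=1}^K w_ka_k+C,\qquad
a_k=\lambda_np_k-2\phi^{-1}\epsilon^T\X\Pi_k^T\hat\beta_{(k)},
\]
where $C$ does not depend on $w$. Thus
$\mathcal{G}(\hat w)\le\mathcal{G}(w)$ gives
$\KL(\hat w)\le\KL(w)+2\max_k|a_k|$ for every $w\in\Hn$. Together with
(\ref{floor}), this yields
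\begin{equation}\label{ratio}
1\ \le\ \frac{\KL(\hat w)}{\inf_{w\in\Hn}\KL(w)}
\ \le\ 1+\frac{2\max_k|a_k|}{\xi_n}.
\end{equation}

Finally, write
\[
\epsilon^T\X\Pi_k^T\hat\beta_{(k)}
=\epsilon^T\X\Pi_k^T\beta^*_{(k)}
+(\X^T\epsilon)^T\Pi_k^T\big(\hat\beta_{(k)}-\beta^*_{(k)}\big).
\]
The first term has mean zero and, by independence and (C2), variance at
most $\bar\sigma^2\|\X\Pi_k^T\beta^*_{(k)}\|^2=O(n_1)$. The second is
$O_p(1)$ by (C1a) and (\ref{rate}). Since $\lambda_n=O(n_1^{1/2})$ and
$p$ and $K$ are fixed, Chebyshev's inequality gives
$\max_k|a_k|=O_p(n_1^{1/2})$. The theorem follows from (\ref{ratio}) and
(C3).
\end{proof}

\end{document}
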